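# Learning Transitive Ranking Models from Adjacent Swaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pairwise model of Babington Smith is a classical model of a random ranking. It contains the Mallows model, the generalized Mallows model, and the recursive inversion models, which interleave the rankings of groups along a hidden tree. We determine which of the three standard levels of stochastic transitivity make it efficiently learnable. Every moderately or strongly transitive model on $n$ items can be learned in polynomial time, with no assumption on the size or separation of its parameters. Weakly transitive models cannot, if secure unique signatures exist.

We give three algorithms. The first learns a moderately transitive model to total variation distance $\varepsilon$ from $O^*(n^4/\varepsilon^2)$ rankings, where $O^*$ hides logarithmic factors. The second has the same guarantee for recursive inversion models and outputs a tree. To our knowledge, it is the first polynomial-time learner for this family. The third needs only $O^*(n^2/\varepsilon^2+n^4/\varepsilon)$ rankings, which is optimal up to logarithmic factors when $\varepsilon=O(1/n^2)$.

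## 1 Introduction

Complete rankings are collected in elections, surveys and recommendation systems. One of the oldest models for them compares every pair of items independently and conditions on the outcome having no cycle (Babington Smith, 1950). The model is expressive, but computing its normalizing constant is at least as hard as counting linear extensions. Learning theory has therefore concentrated on small subfamilies, above all the model of Mallows (1957).

Even subfamilies with a closed-form likelihood have lacked guarantees. For example, suppose voters rank the candidates of each party and then interleave the party lists, and that factions are interleaved in the same way inside each party. The recursive inversion model of Meek and Meilă (2014) describes such data by a tree with one parameter per internal node. Fitting a known tree is easy. Maximizing the likelihood over trees generalizes Kemeny's NP-hard problem, and the tree is sought by local search. This leaves two questions. Can a recursive inversion model with an unknown tree be learned in polynomial time? More generally, how much transitivity does a pairwise model need in order to be learnable?

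Our starting point is an idea of Gorantla, Deshpande and Louis (2022) from fair ranking. They require two consecutive ranks to be interchangeable between groups, and prove that this local rule determines the whole distribution of interleavings. We use such a rule for estimation. When two items are adjacent in a sample, their order is a coin flip whose bias is a parameter of the model. We prove a quantitative uniqueness theorem: *any* moderately transitive model that roughly matches these coins is close to the truth. Learning then becomes a feasibility problem, which graph algorithms solve without finding the true parameters or the true tree.

Section 2 reviews earlier work and credits the tools we borrow. Section 3 states two axioms and the uniqueness theorem (Theorem 3.3). Section 4 gives the three algorithms (Theorems 4.2–4.4) and a lower bound on the sample size (Theorem 4.5). Section 5 proves hardness under weak transitivity (Theorem 5.2), and Section 6 lists what remains open.

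## 2 Related Work

Efficient learners are known for the Mallows model (Braverman and Mossel, 2009) and for mixtures of constantly many Mallows models (Liu and Moitra, 2018). Busa-Fekete et al. (2019) obtain optimal sample bounds for the generalized Mallows model of Fligner and Verducci (1986) when its parameters are tied in known blocks. For single Mallows and block models, the specialized sample bounds are smaller than ours, but these results do not cover hidden hierarchies or general transitive parameters. Shah et al. (2017) estimate transitive matrices from independent pairwise comparisons, a different observation model with no normalizing constant.

The closest work on our first question is by Huang and Guestrin (2012) and Meek and Meilă (2014). Huang and Guestrin allow arbitrary interleaving distributions, and their recovery guarantees assume sufficient dependence among the items within each part. Meek and Meilă optimize the tree by dynamic programming for a given order of the leaves, and search over orders heuristically. We know of no earlier polynomial-time guarantee for all recursive inversion models, or for all strongly transitive pairwise models.

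Pairwise models are the stationary laws of biased adjacent-transposition chains. Bhakta et al. (2013) proved rapid mixing for tree-structured biases under a monotonicity condition, and gave a slowly mixing weakly transitive example. Greaves and Zhu (2026) settled Fill's conjecture on the spectral gap for strongly transitive biases. Our Lemma 3.4 follows their projection argument, which is related to that of Kassabov (2011). We claim no novelty for that lemma beyond observing that moderate transitivity suffices, and we prove it in full.

Koehler, Heckett and Risteski (2023) showed that a functional inequality for the hypothesis turns local estimation error into global error. Theorem 3.3 is an instance of this principle. The remaining difficulty is to find, efficiently, a hypothesis that both fits the data and satisfies the inequality. For this we use max–min closure (Zadeh, 1971) and top-down splitting in the manner of Aho et al. (1981). Our third algorithm adds noise-contrastive estimation (Gutmann and Hyvärinen, 2010).

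Cryptographic hardness of learning to generate samples goes back to Kearns et al. (1994). Encoding a signature verifier in the target distribution is a known device (Xiao, 2010; Risteski and Vuong, 2026). Our contribution in Section 5 is an encoding in which all preferences agree with one linear order.

## 3 Transitivity in Ranking Models

A *ranking* is an ordering of $[n]$, where $n\ge2$. A *bias matrix* has entries $b_{uv}=-b_{vu}\in[-1,1]$. Its *probabilities* are $p_{uv}=(1+b_{uv})/2$, and its *angles* are $\phi_{uv}=\arcsin b_{uv}$.

A *learner* receives independent rankings from an unknown distribution $P$. With probability at least $1-\delta$, it must output a description of a distribution $Q$ with $d_{\rm TV}(P,Q)\le\varepsilon$. It must be possible to sample $Q$ in polynomial time, up to exponentially small error. Running times count arithmetic operations. We also use

$$D(P,Q)^2:=1-\Big(\sum_\sigma\sqrt{P(\sigma)Q(\sigma)}\Big)^2,$$

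which satisfies $d_{\rm TV}\le D$ and $\sum_\sigma(\sqrt{P(\sigma)}-\sqrt{Q(\sigma)})^2\le2D^2$.

### 3.1 Random Ranking with Pairwise Biases

The first axiom is a biased analogue of the ranking-fairness axiom of Gorantla et al.

**Axiom 3.1 (Swap consistency).** *If $u$ immediately precedes $v$ in $\sigma$, and $\sigma'$ is obtained by exchanging them, then $P(\sigma)\,p_{vu}=P(\sigma')\,p_{uv}$.*

This axiom holds for the *pairwise model*

$$P_b(\sigma):=\frac1{Z_b}\prod_{u\text{ before }v\text{ in }\sigma}p_{uv}.$$

Here $Z_b\le1$ is the probability that independent comparisons produce no cycle. The second axiom says that a chain of preferences is at least as strong as its weakest link.

**Axiom 3.2 (Moderate transitivity).** *If $b_{uv}>0$ and $b_{vw}>0$, then $b_{uw}\ge\min\{b_{uv},b_{vw}\}$.*

*Strong* transitivity replaces the minimum by the maximum. *Weak* transitivity asks only that $b_{uw}>0$. In all three cases the positive biases form an acyclic graph, so $Z_b>0$. Each condition can equally be read on the angles.

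Axiom 3.2 covers the Mallows model, Bradley–Terry probabilities $p_{uv}=w_u/(w_u+w_v)$, and the uniform linear extension of any partial order. It also covers the following family.

A *recursive inversion model* is given by a binary tree with leaves $[n]$. Each internal node has a left leaf set $L$, a right leaf set $R$ and a number $\beta$, and $b_{uv}=\beta$ for all $u\in L$, $v\in R$. The rankings of $L$ and $R$ are then independent. They are merged by an independent interleaving, in which each inversion has weight $(1-\beta)/(1+\beta)$. The generalized Mallows model is the case where every $L$ is a single item and every $\beta\ge0$.

To verify Axiom 3.2 for this family, let $b_{uv},b_{vw}>0$. Two of the three items lie on the same side of their lowest common node, so they have the same bias toward the third. These two cannot be $u$ and $w$. Hence $b_{uw}\in\{b_{uv},b_{vw}\}$.

Let $a_{uv}$ be the probability under $P$ that $u$ and $v$ are adjacent. Note that $\sum_{u<v}a_{uv}=n-1$.

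**Theorem 3.3.** *Let $P$ satisfy Axiom 3.1 with angles $\phi$. Let $Q$ be a moderately transitive pairwise model with angles $\psi_{uv}\in(-\pi/2,\pi/2)$. Then*

$$D(P,Q)^2\le\frac{n^2}4\sum_{u<v}a_{uv}\sin^2\frac{\phi_{uv}-\psi_{uv}}2 .$$

The weights come from $P$, so a pair that is rarely adjacent in the data need not be estimated well. Transitivity is required only of $Q$.

Write $q_{uv}$ for the probabilities of $Q$. On $L^2(Q)$, let $E_r$ be the conditional expectation given the ranking up to the order of positions $r$ and $r+1$. Put $H_r:=I-E_r$.

**Lemma 3.4.** *For $Q$ as above and every function $f$, we have $\operatorname{Var}_Q f\le\frac{n^2}4\sum_{r=1}^{n-1}\|H_rf\|^2$.*

*Proof.* **Distant positions.** If $|r-s|\ge2$, the two swaps are conditionally independent. The projections $H_r$ and $H_s$ therefore commute, and $\langle H_rf,H_sf\rangle\ge0$.

**Three items.** Fix the items in all positions other than $r,r+1,r+2$, and call the remaining items $1,2,3$. Their order follows the pairwise model on three items. Let $x,y,z$ be the biases of $Q$ on $(1,2),(2,3),(3,1)$, and put

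$$\kappa:=q_{12}q_{23}q_{31}+q_{21}q_{32}q_{13}=\frac{1+xy+yz+zx}4 .$$

We claim that $\kappa\le1/4$. If no two of $x,y,z$ have the same strict sign, then one is zero and the other two have nonpositive product. Otherwise, relabel the items so that $x,y>0$. Axiom 3.2 gives $z\le-\min\{x,y\}$, and hence $xy+z(x+y)\le0$.

**Neighboring positions.** On the six orders of these items, the range of $E_r$ is spanned by the indicators of "$k$ is last". The range of $E_{r+1}$ is spanned by the indicators of "$i$ is first". Normalize these indicators. Their matrix of inner products has zero diagonal and off-diagonal entries $\sqrt{q_{ij}q_{jk}}$, where $j$ is the third item.

The determinant of this matrix is $\kappa$. Its squared Frobenius norm is the expected number of directed Hamiltonian paths in the random tournament on three items, namely $(1-\kappa)+3\kappa$. One singular value is $1$, since both ranges contain the constants. The other two have product $\kappa$ and squares summing to $2\kappa$, so both equal $\sqrt\kappa\le1/2$.

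The singular vectors split the six-dimensional space into orthogonal invariant pieces:

- the constants, on which $H_r=H_{r+1}=0$;
- one line, on which $H_r=H_{r+1}=I$;
- two planes, in each of which $H_r$ and $H_{r+1}$ project onto lines whose angle has cosine $\sqrt\kappa$.

Summing over the pieces and over the fixed items, Cauchy–Schwarz gives

$$\langle H_rf,H_{r+1}f\rangle\ge-\tfrac12\|H_rf\|\,\|H_{r+1}f\|.$$

**The gap.** Adjacent swaps connect all rankings, so the kernel of $H:=\sum_rH_r$ consists of the constants. Let $Hf=\mu f$ with $\mu>0$ and $f\ne0$, and put $h_r:=\|H_rf\|$. Then

$$\mu\sum_rh_r^2=\|Hf\|^2\ge\sum_rh_r^2-\sum_rh_rh_{r+1}\ge\Big(1-\cos\frac\pi n\Big)\sum_rh_r^2 .$$

The last step uses that the path on $n-1$ vertices has largest eigenvalue $2\cos(\pi/n)$. Thus $\mu\ge1-\cos(\pi/n)\ge4/n^2$. ∎

*Proof of Theorem 3.3.* Take $f:=\sqrt{P/Q}$, so that $\operatorname{Var}_Qf=D(P,Q)^2$. Let $C$ be a pair of rankings that differ by exchanging $u$ and $v$ in positions $r,r+1$. By Axiom 3.1, the contribution of $C$ to $\|H_rf\|^2$ is

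$$Q(C)\operatorname{Var}_Q(f\mid C)=P(C)\Big(1-\big(\sqrt{p_{uv}q_{uv}}+\sqrt{p_{vu}q_{vu}}\big)^2\Big).$$

Since $p_{uv}=\sin^2(\pi/4+\phi_{uv}/2)$, we have

$$\sqrt{p_{uv}q_{uv}}+\sqrt{p_{vu}q_{vu}}=\cos\frac{\phi_{uv}-\psi_{uv}}2.\tag{1}$$

Sum over $r$ and $C$, and apply Lemma 3.4. ∎

**Corollary 3.5.** *Let $P$ satisfy both axioms, and let $0<\tau<1/2$. Let $b^\tau$ be obtained by clipping every $p_{uv}$ to $[\tau,1-\tau]$. Then $D(P,P_{b^\tau})^2\le n^3\tau/4$. In particular, $P_b$ is the only distribution that satisfies the axioms with biases $b$.*

*Proof.* Clipping preserves Axiom 3.2, and each squared sine in Theorem 3.3 is at most $\tau$. For the last claim, let $\tau\to0$. ∎

**Time taken to sample a hypothesis.** Suppose that all $q_{uv}\ge\tau$. Repeatedly choose a uniformly random adjacent pair of positions and resample its order. The transition operator $\frac1{n-1}\sum_rE_r$ is positive semidefinite and has gap at least $4/n^3$. Every ranking has probability at least $\tau^{n^2/2}$. Hence $O(n^5\log(1/\tau)+n^3\log(1/\eta))$ steps give total variation error at most $\eta$.

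## 4 Learning a Transitive Ranking Model

Draw $N$ rankings and put $\Lambda:=\ln(2n^2/\delta)$. Let $N_{uv}$ count the samples in which $u$ and $v$ are adjacent, and let $\hat p_{uv}$ be the fraction of those with $u$ first. Define

$$\hat\phi_{uv}:=\arcsin(2\hat p_{uv}-1),\qquad I_{uv}:=\Big[\hat\phi_{uv}-2\sqrt{\Lambda/N_{uv}},\ \hat\phi_{uv}+2\sqrt{\Lambda/N_{uv}}\Big],$$

with $I_{uv}:=\mathbb R$ if $N_{uv}=0$. Thus $I_{vu}=-I_{uv}$. Let $t_{uv}:=\max\{0,\inf I_{uv}\}$.

We have $t_{uv}\le\pi/2-2/\sqrt N$. Consequently, a model whose nonzero angles are of the form $\pm t_{uv}$ has all probabilities at least $1/(3N)$.

**Lemma 4.1.** *Let $P$ satisfy Axiom 3.1. With probability at least $1-\delta$, both of the following hold.*

1. *$\phi_{uv}\in I_{uv}$ for every pair.*
2. *Every moderately transitive pairwise model $Q$ with angles $\psi_{uv}\in I_{uv}\cap(-\pi/2,\pi/2)$ satisfies $D(P,Q)^2\le n^4\Lambda/N$.*

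*Proof.* Fix a pair, and condition on the set of samples in which it is adjacent. By Axiom 3.1, its orders in these samples are independent Bernoulli variables with mean $p_{uv}$.

By (1), two Bernoulli laws whose angles differ by $\Delta$ have relative entropy at least $-2\ln\cos(\Delta/2)\ge\Delta^2/4$. The Chernoff bound therefore gives $\Pr[\phi_{uv}\notin I_{uv}]\le2e^{-\Lambda}$. Moreover, if $Na_{uv}\ge8\Lambda$, then $N_{uv}\ge Na_{uv}/2$ except with probability $e^{-\Lambda}$. The total failure probability is at most $3\binom n2e^{-\Lambda}\le\delta$.

Outside these events, every $\psi_{uv}\in I_{uv}$ satisfies

$$a_{uv}\sin^2\frac{\phi_{uv}-\psi_{uv}}2\le a_{uv}\min\Big\{1,\frac{4\Lambda}{N_{uv}}\Big\}\le\frac{8\Lambda}N .$$

Sum over the pairs and apply Theorem 3.3. ∎

It remains to choose one point from each interval so that the result is transitive.

### 4.1 Closure for Moderately Transitive Models

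The empirical angles need not be transitive. We start from the weakest preferences that the data certify, and add only what Axiom 3.2 forces.

> **Algorithm 1: Learning a moderately transitive model**
>
> 1. Compute $t_{uv}$ for all $u\ne v$.
> 2. Let $c_{uv}$ be the maximum, over directed paths from $u$ to $v$, of the smallest value of $t$ on the path.
> 3. Output the pairwise model with angles $\psi_{uv}:=c_{uv}-c_{vu}$.

**Theorem 4.2.** *Let $P$ satisfy Axioms 3.1 and 3.2, and let $N\ge n^4\Lambda/\varepsilon^2$. Algorithm 1 runs in time $O(Nn+n^3)$. With probability at least $1-\delta$, its output $Q$ is moderately transitive and satisfies $d_{\rm TV}(P,Q)\le D(P,Q)\le\varepsilon$.*

*Proof.* Assume the event of Lemma 4.1. If $c_{uv}>0$, there is a path from $u$ to $v$ on which every true angle is at least $c_{uv}$. Applying Axiom 3.2 along the path gives $\phi_{uv}\ge c_{uv}$. In particular, $c_{uv}$ and $c_{vu}$ are not both positive.

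Orient a given pair so that $\phi_{uv}\ge0$. Then $c_{vu}=0$, and

$$\inf I_{uv}\le t_{uv}\le c_{uv}=\psi_{uv}\le\phi_{uv}\le\sup I_{uv}.$$

Hence $\psi_{uv}\in I_{uv}$. Concatenating paths gives $c_{uw}\ge\min\{c_{uv},c_{vw}\}$, so $\psi$ is moderately transitive. Lemma 4.1 now bounds the error.

Step 1 scans the samples once. Step 2 is the Floyd–Warshall recurrence with the operations $(\max,\min)$. ∎

### 4.2 Recursive Splitting for Hierarchical Models

Algorithm 1 already learns the distribution of a recursive inversion model. The next algorithm also returns a tree, which permits exact sampling and exact evaluation of likelihoods.

> **Algorithm 2: Learning a recursive inversion model**
>
> Call $\mathrm{Split}([n])$, where $\mathrm{Split}(S)$ does the following.
>
> 1. If $|S|=1$, return a leaf.
> 2. For each $t\in\{t_{uv}:u,v\in S,\ u\ne v\}$, form the digraph on $S$ with an arc $u\to v$ whenever $t\notin I_{uv}$.
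> 3. Choose a $t$ whose digraph is not strongly connected. Let $L$ be a strongly connected component with no outgoing arc.
> 4. Return a node with bias $\sin t$, left subtree $\mathrm{Split}(L)$ and right subtree $\mathrm{Split}(S\setminus L)$.

**Theorem 4.3.** *Let $P$ be any recursive inversion model, and let $N\ge n^4\Lambda/\varepsilon^2$. Algorithm 2 runs in time $O(Nn+n^5)$. With probability at least $1-\delta$, it outputs a recursive inversion model $Q$ with $d_{\rm TV}(P,Q)\le\varepsilon$.*

*Proof.* Assume the event of Lemma 4.1. We first show that Step 3 succeeds on *every* set $S$ with $|S|\ge2$, whatever splits were chosen before.

The lowest node of the true tree that contains $S$ divides it into nonempty sets $L^*$ and $R^*$. All pairs in $L^*\times R^*$ have a common angle $\phi^*$. Exchanging the two sides if necessary, assume $\phi^*\ge0$. Put $t^*:=\max_{u\in L^*,v\in R^*}t_{uv}$. For each of these pairs,

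$$\inf I_{uv}\le t^*\le\phi^*\le\sup I_{uv}.$$

So the digraph of $t^*$ has no arc from $L^*$ to $R^*$, and it is not strongly connected.

Each pair is separated at exactly one node of the output. No arc leaves $L$ at that node, so the angle assigned to the pair lies in its interval. The output is moderately transitive because it is a recursive inversion model. Lemma 4.1 bounds its error.

There are $n-1$ splits. Each examines $O(n^2)$ digraphs, in time $O(n^2)$ per digraph. ∎

**Remark.** If $P$ is a generalized Mallows model, then $L^*$ is a single item. Restricting Step 3 to single vertices with no outgoing arc therefore yields a generalized Mallows hypothesis with the same guarantee. The central ranking and all dispersion parameters may be unknown.

**Comparison with Meek and Meilă (2014).** Likelihood search looks for the best tree, and an early mistake can prevent it from getting there. Algorithm 2 may also choose splits that are absent from the true tree. Such choices cannot block it, because every subset of the items admits a feasible split, and every feasible tree is accurate. If every model that lacks some cluster of the true tree is more than $\varepsilon$ from $P$, then the output contains that cluster.

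### 4.3 Optimal Sample Size at High Accuracy

Adjacent pairs carry only part of the information in a ranking. We recover the rest by correcting the output of Algorithm 1 with a logistic regression.

Let $d:=\binom n2+1$. Let $x(\sigma)\in\{0,1\}^d$ consist of a constant $1$ and the indicators of "$u$ is before $v$" for $u<v$. For a sufficiently large absolute constant $C$, put

$$N_1:=\Big\lceil\frac{48n^4\Lambda}{\varepsilon}\Big\rceil,\qquad N_2:=\Big\lceil\frac{Cn^2}{\varepsilon^2}\ln\frac n{\varepsilon\delta}\Big\rceil,\qquad \tau:=\frac{\delta^2}{n^3(N_1+N_2)^2},\qquad B:=n^2\ln\frac1\tau .$$

> **Algorithm 3: Correcting the local estimate**
>
> 1. Run Algorithm 1 on $N_1$ samples, obtaining $Q$.
> 2. Form $N_2$ independent examples. Each is, with equal probability, a fresh sample of $P$ labeled $1$ or a sample of $Q$ labeled $0$.
> 3. Find $\hat w\in[-B,B]^d$ that maximizes the logistic log-likelihood with features $x$, up to additive error $1$.
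> 4. Output $\hat P(\sigma)\propto Q(\sigma)\min\{2,e^{\langle\hat w,x(\sigma)\rangle}\}$.

**Theorem 4.4.** *Let $P$ satisfy Axioms 3.1 and 3.2, and let $0<\varepsilon,\delta\le1/4$. Algorithm 3 runs in polynomial time and uses $O^*(n^2/\varepsilon^2+n^4/\varepsilon)$ samples. With probability at least $1-3\delta$, we have $d_{\rm TV}(P,\hat P)\le\varepsilon$, and $\hat P$ can be sampled in polynomial time.*

**Theorem 4.5.** *For $\varepsilon\le1/(1000n)$, any learner for moderately transitive models with success probability $2/3$ needs $\Omega(n^2/\varepsilon^2)$ samples.*

#### 4.3.1 Overview of Algorithm 3 and the proofs

The logarithm of the ratio of two pairwise models is linear in $x(\sigma)$. The regression is therefore correctly specified, and its error is governed by its dimension $d$. Truncating the ratio at $2$ makes rejection sampling efficient. It discards a mass of order $D(P,Q)^2$, so the first stage only needs accuracy $\sqrt\varepsilon$.

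For the lower bound, we use biases that all point from one half of the items to the other. Transitivity places no restriction on their magnitudes.

#### 4.3.2 Proof of Theorem 4.4

**Reduction to bounded parameters.** By Corollary 3.5, replacing $P$ by $P_{b^\tau}$ changes one sample by at most $\delta/(2(N_1+N_2))\le\varepsilon/4$ in total variation. It changes the law of all the data by at most $\delta/2$. We generate the samples of $Q$ with total error at most $\delta/2$. At the cost of $\delta$ in probability and $\varepsilon/4$ in accuracy, we may thus assume that all $p_{uv}\ge\tau$ and that $Q$ is sampled exactly.

With probability at least $1-\delta$, Step 1 gives $D(P,Q)^2\le\varepsilon/48$. The probabilities of both models are at least $\tau$, and both normalizing constants lie in $[\tau^{\binom n2},1]$. Hence $\ln(P/Q)=\langle w^*,x\rangle$ for some $w^*\in[-B,B]^d$.

**Regression error.** Let $\eta_w:=1/(1+e^{-\langle w,x\rangle})$. Let $\nu_w$ be the law of a ranking from $(P+Q)/2$ together with a label of mean $\eta_w$. The examples have law $\nu_{w^*}$. Write $\mathcal L(w)$ for their log-likelihood, and put $h_w^2:=\sum(\sqrt{\nu_w}-\sqrt{\nu_{w^*}})^2$. For each fixed $w$,

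$$\mathbb E\,e^{(\mathcal L(w)-\mathcal L(w^*))/2}=(1-h_w^2/2)^{N_2}\le e^{-N_2h_w^2/2}.$$

Take a grid $\mathcal G$ of mesh at most $1/(dN_2)$ in $[-B,B]^d$. By Markov's inequality and a union bound, with probability at least $1-\delta$ every $w\in\mathcal G$ satisfies

$$N_2h_w^2\le\mathcal L(w^*)-\mathcal L(w)+2\ln(|\mathcal G|/\delta).$$

Rounding $\hat w$ to the grid changes $\mathcal L$ by at most $1$ and changes $\eta$ by at most $1/N_2$. Also, $\mathbb E_{(P+Q)/2}|\eta_w-\eta_{w^*}|=d_{\rm TV}(\nu_w,\nu_{w^*})\le h_w$. Since $\ln|\mathcal G|=O(d\ln(BdN_2))$, for large $C$ we get

$$\mathbb E_{(P+Q)/2}|\eta_{\hat w}-\eta_{w^*}|\le\sqrt{\frac{2+2\ln(|\mathcal G|/\delta)}{N_2}}+\frac1{N_2}\le\frac\varepsilon{72}.$$

**Truncation error.** If $P(\sigma)>2Q(\sigma)$, then $P(\sigma)\le12(\sqrt{P(\sigma)}-\sqrt{Q(\sigma)})^2$. Therefore $\sum_\sigma(P-2Q)_+\le24D(P,Q)^2\le\varepsilon/2$.

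The function $\zeta(\eta):=\min\{2,\eta/(1-\eta)\}$ is $9$-Lipschitz, and $Q\,\zeta(\eta_{w^*})=\min\{2Q,P\}$. It follows that

$$\sum_\sigma|P-Q\,\zeta(\eta_{\hat w})|\le\frac\varepsilon2+18\cdot\frac\varepsilon{72}=\frac{3\varepsilon}4 .$$

Normalizing $Q\,\zeta(\eta_{\hat w})$ at most doubles this $\ell_1$ error, so $d_{\rm TV}(P,\hat P)\le3\varepsilon/4$.

**Running time.** Step 3 is a convex program. To sample $\hat P$, draw from $Q$ and accept with probability $\zeta(\eta_{\hat w})/2$. The overall acceptance probability is at least $(1-\varepsilon)/2$. ∎

#### 4.3.3 Proof of Theorem 4.5

Split $[n]$ into nearly equal sets $L$ and $R$. Put $m:=|L||R|$ and $\gamma:=2000\varepsilon/\sqrt m$, so that $\gamma m\le1$. Let $\chi_{uv}$ be $1$ if $u$ is before $v$, and $-1$ otherwise. For $s\in\{0,1\}^{L\times R}$, define

$$P_s\propto\exp\Big(\frac\gamma2\sum_{u\in L,v\in R}s_{uv}\chi_{uv}\Big).$$

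All positive biases point from $L$ to $R$, so Axiom 3.2 holds vacuously. Every ranking has probability at least $1/(e\,n!)$.

**Separation.** Let $X_i$ be independent variables with independent copies $X_i'$. Symmetrization, Khintchine's inequality with constant $1/\sqrt2$, and Jensen's inequality give

$$\mathbb E\Big|\sum_iX_i\Big|\ge\frac1{2\sqrt2}\Big(\sum_i(\mathbb E|X_i-X_i'|)^2\Big)^{1/2}.\tag{2}$$

Put $\Delta:=s-s'$ and $G:=\sum\Delta_{uv}\chi_{uv}$. Generate a uniform ranking by sorting independent uniform scores in $[0,1]$. Given the scores of $R$, the variables $X_u:=\sum_v\Delta_{uv}\chi_{uv}$, for $u\in L$, are independent.

If we resample the score of $u$, then $X_u$ changes by $\pm2\sum_v\Delta_{uv}J_v$, where $J_v$ indicates that the score of $v$ lies between the two scores of $u$. With probability $1/2$, those two scores are between $1/4$ and $3/4$ apart. Given such scores, the $J_v$ are independent and $\mathbb E|J_v-J_v'|\ge3/8$. So (2) gives

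$$\mathbb E|X_u-X_u'|\ge\frac3{16\sqrt2}\|\Delta_{u\cdot}\|_2 .$$

Now apply (2) to the $X_u$, and average over the scores of $R$ using Jensen's inequality. This gives $\mathbb E|G|\ge\frac3{64}\|\Delta\|_F$.

We have $\ln(P_s/P_{s'})=\gamma G/2-c$ for a constant $c$. Under the uniform law $G$ is symmetric, by reversal of the ranking. Using $|y-z|\ge\min\{y,z\}\,|\ln(y/z)|$, we obtain

$$d_{\rm TV}(P_s,P_{s'})\ge\frac1{2e}\mathbb E\Big|\frac\gamma2G-c\Big|\ge\frac\gamma{4e}\mathbb E|G|\ge\frac{\gamma}{250}\|s-s'\|_F .$$

This exceeds $2\varepsilon$ whenever $s$ and $s'$ differ in at least $m/10$ entries. A learner thus yields an estimate of $s$ with expected Hamming error at most $\frac23\cdot\frac m{10}+\frac m3=0.4m$.

**Testing one entry.** If $s$ and $s'$ differ in one entry, their log-ratio ranges over an interval of length $\gamma$. Hoeffding's lemma bounds their relative entropy by $\gamma^2/8$. By Pinsker's inequality, the laws of $N$ samples are within $\gamma\sqrt N/4$ in total variation.

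For uniformly random $s$, each entry is therefore estimated wrongly with probability at least $\frac12(1-\gamma\sqrt N/4)$. Comparing the two bounds gives $N\ge0.64/\gamma^2=\Omega(n^2/\varepsilon^2)$. ∎

## 5 Hardness under Weak Transitivity

With unlimited computation, $O(n^2/\varepsilon^2)$ samples suffice to approximate any pairwise model with positive probabilities. Indeed, the sets $\{P_b>P_{b'}\}$ are halfspaces in $x(\sigma)$, so the minimum-distance estimator applies (Devroye and Lugosi, 2001). We show that Axiom 3.2 marks a computational boundary.

**Assumption 5.1 (Unique signatures).** *There is a polynomial-time signature scheme with message space $\{0,1\}^k$ and deterministic verification, with two properties. Under every generated public key, each message has exactly one accepted signature, of a fixed length. No polynomial-time adversary with a signing oracle produces an accepted pair for an unqueried message, except with negligible probability.*

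Such schemes are known under RSA-type and Diffie–Hellman-type assumptions (Micali, Rabin and Vadhan, 1999; Lysyanskaya, 2002).

**Theorem 5.2.** *Under Assumption 5.1, no polynomial-time learner learns all weakly transitive pairwise models with $\varepsilon=\delta=1/4$, whatever the form of its output.*

### 5.1 Overview of the proof

We embed the maximum independent sets of a graph into rankings. Each vertex is represented by a marker that has two likely locations along a chain of anchors. Weak transitivity only lets us penalize a marker for moving away from its preferred location. To reward the other location, we attach fillers that must precede the marker, so that moving the marker later gives them more room. A competition of this kind between weight and entropy also drives the slow-mixing example of Bhakta et al. (2013).

### 5.2 Proof of Theorem 5.2

**Lemma 5.3.** *Let $G$ be a graph on $[m]$, and let $U$ be the uniform distribution on its maximum independent sets. There are a weakly transitive pairwise model $P$ on $\operatorname{poly}(m)$ items and a polynomial-time map $s$ from rankings to subsets of $[m]$ such that:*

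1. *$P(s(\sigma)\in\mathcal A)\le2U(\mathcal A)+O(2^{-m})$ for every family $\mathcal A$ of subsets;*
2. *given $G$ and independent samples of $U$, one can sample $P$ in polynomial time, with error $O(2^{-m})$.*

*Proof.* **Parameters.** Put

$$A:=4^m,\qquad K:=20m^4,\qquad M:=2m^2K(K+1),\qquad\Gamma:=2^{10m^3}.$$

For $j\in[2m]$, let $J_j:=\{jM,\dots,(j+1)M-1\}$ and $S_j:=\sum_{g\in J_j}g^K$. Comparing term by term gives $S_{j+1}/S_j\ge(1+\frac1{2m})^K\ge\Gamma$. Let $d_i$ be the number of neighbors of $i$ that are larger than $i$, and put

$$\omega_i:=A^{1-2d_i}S_i/S_{m+i}\le A/\Gamma<1 .$$

**The model.** The items are anchors $z_1,\dots,z_{(2m+1)M}$, markers $y_1,\dots,y_m$, and $K$ fillers for each marker. The nonzero biases are as follows.

- Biases equal to $1$ force the anchors to appear in order, each $y_i$ to lie between $z_M$ and $z_{(m+i+1)M}$, and each filler to precede its marker.
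- Placing $y_i$ after $z_{(i+1)M}$ multiplies the weight by $\omega_i$.
- For each edge $ij$ with $i<j$, placing $y_j$ before $y_i$ multiplies the weight by $A^2$.

All positive biases point forward in the list

$$\text{fillers},\ z_1,\dots,z_M,\ y_m,\dots,y_1,\ z_{M+1},z_{M+2},\dots$$

Replace the zero biases by sufficiently small positive ones in the same direction. This makes the model weakly transitive and, by continuity, changes it by at most $2^{-m}$. We analyze the unperturbed model.

**Removing the fillers.** A *skeleton* is a permitted ordering of the anchors and markers. Let $g_i$ be the number of anchors before $y_i$, so that $g_i\in J_1\cup\dots\cup J_{m+i}$. Let $F$ be the product of the factors $\omega_i$ and $A^2$ that the skeleton incurs. Define $s(\sigma):=\{i:g_i\ge(m+1)M\}$.

Insert the fillers one at a time, treating the markers from left to right. Let $g_{(l)}$ be the value of $g$ for the $l$-th marker from the left. Its $h$-th filler has $g_{(l)}+(l-1)(K+1)+h$ available positions, whatever the earlier choices were. The number of completions is therefore $\rho\prod_ig_i^K$, where $\rho$ is efficiently computable and

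$$1\le\rho\le\big(1+m(K+1)/M\big)^{mK}\le e^{1/2}<2 .$$

Let $\nu$ be the law on skeletons proportional to $F\prod_ig_i^K$. The skeleton of a sample of $P$ has law proportional to $\rho\nu$. Given the skeleton, uniformly random insertions produce the correct law of the fillers.

**Good skeletons.** Call a skeleton *good* if $g_i\in J_i\cup J_{m+i}$ for every $i$. In a good skeleton with $i<j$, the marker $y_j$ precedes $y_i$ exactly when $i\in s$ and $j\notin s$. Let $e(s)$ count the edges inside $s$. The good skeletons with a given set $s$ have total weight

$$\prod_iS_i\cdot\prod_{i\in s}A^{1-2d_i}\cdot A^{2\sum_{i\in s}d_i-2e(s)}=\prod_iS_i\cdot A^{|s|-2e(s)}.\tag{3}$$

Let $\alpha$ be the independence number of $G$. Deleting one endpoint of each edge inside $s$ shows that $|s|-e(s)\le\alpha$. Hence $|s|-2e(s)\le\alpha-1$ unless $s$ is a maximum independent set. By (3), all other sets together carry at most a fraction $2^m/A=2^{-m}$ of the good weight, and the maximum independent sets have equal weights.

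**Other skeletons.** Ignore the factors $A^2$ for a moment. The two good blocks of marker $i$ have total weight $S_i+\omega_iS_{m+i}\le2AS_i$. Since the $S_j$ grow geometrically, its other blocks have at most $2/\Gamma$ times that weight.

Each vector $(g_i)$ arises from at most $m!$ skeletons, and the ignored factors multiply to at most $A^{m^2}$. The skeletons that are not good thus have total weight at most

$$m!\,A^{m^2}(2A)^m\big((1+2/\Gamma)^m-1\big)\prod_iS_i\le\frac{2^{9m^3}}\Gamma\prod_iS_i\le2^{-m}\prod_iS_i .$$

By (3) with $s=\emptyset$, the good weight is at least $\prod_iS_i$.

**Sampling.** It follows that $\nu$ is within $O(2^{-m})$ of the following law $\nu_0$. Draw $s$ from $U$. Then draw each $g_i$ independently, with probability proportional to $g_i^K$, from $J_{m+i}$ if $i\in s$ and from $J_i$ otherwise.

Reweighting by $\rho\in[1,2]$ increases probabilities and total variation distances by at most constant factors, and the factor for probabilities is at most $2$. This proves the first claim.

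For the second claim, draw from $\nu_0$ and accept with probability $\rho/2$, making at most $m$ attempts. Then insert the fillers. ∎

*Proof of Theorem 5.2.* Given a public key, write the verifier as a circuit with fan-in at most two, whose input is a message and a signature. For each gate, including the input gates, create one vertex for every consistent assignment to its incident wires. For the output gate, keep only the accepting assignments. Join two vertices whenever they disagree on a wire.

The vertices of each gate form a clique. The maximum independent sets therefore choose one vertex per gate, and they correspond bijectively to accepted pairs. Both directions of this correspondence are efficiently computable, and the number of vertices satisfies $k\le m\le\operatorname{poly}(k)$. Since signatures are unique, asking the oracle to sign a uniformly random message yields a sample of $U$.

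Suppose that a polynomial-time learner exists. Use Lemma 5.3 to supply its samples, with $q=\operatorname{poly}(k)$ oracle queries and negligible total error. With probability at least $3/4-o(1)$, its output is within $1/4$ of $P$.

For any fixed set of $q$ queried messages, Lemma 5.3 shows that a sample of $P$ decodes to an accepted pair for an unqueried message with probability at least $1-2q2^{-k}-O(2^{-m})$. When the learner succeeds, a sample of its output does so with probability at least $3/4-o(1)$. We obtain a forgery with probability at least $9/16-o(1)$, contradicting Assumption 5.1. ∎

## 6 Conclusion

A stable form of the uniqueness theorem for adjacent swaps reduces the learning of a ranking distribution to interval constraints on pairs. This gives polynomial-time learning for all moderately transitive pairwise models, and for recursive inversion models with an unknown tree. Under a cryptographic assumption, the result cannot be extended to weak transitivity.

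Our sample bound is tight only at high accuracy. For constant $\varepsilon$, we do not know whether an efficient learner can match the $O(n^2)$ samples that suffice with unlimited computation. We do not claim that our bound is optimal for recursive inversion models, which have only $n-1$ real parameters. Mixtures, corrupted samples, and hierarchies with arbitrary interleaving distributions are outside our results.

## Ethical Statement

This work is theoretical and reports no experiments. A model that reproduces ranking data faithfully also reproduces any bias in those data. A learned hierarchy describes statistical dependence and should not be read as evidence about the merit of the groups it contains.
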